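# GENERALIZED CONVEXITY IN GAS TRANSPORT WITH COMPRESSORS ON CYCLES: AN EXCLUDED-MINOR CHARACTERIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which gas networks have generalized convex pressure constraints for all data and for every choice of the node with fixed pressure. We use the stationary model with Weymouth pipes, linear compressors that form no cycle among themselves, and bounds on pressures and compressor boosts only.

For a fixed scenario, the answer is given by one excluded minor, a diamond whose diagonal is a compressor. Its absence is equivalent to each of three properties holding for all data: nonempty feasible sets are connected, they are contractible, and every local minimizer of the maximal pressure violation is global. The condition can be tested in polynomial time and allows for arbitrarily many compressors on cycles. For these networks, we also prove a min-max theorem that gives an exact single-level formulation of robust feasibility with adjustable compressors.

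If the compressors are set before the scenario is known, the class is much smaller. The robust constraint is quasiconvex for all data if and only if either no compressor lies on a cycle once bypass pipes are removed, or there is exactly one compressor and no diamond. In every other network, two scenarios suffice to disconnect the feasible set.

*Key words and phrases.* generalized convexity, robust optimization, gas networks, excluded minor, outerplanar graph.

## 1. INTRODUCTION

A local method can be trusted to recognize infeasibility only if the constraint violation has no misleading local minimizers. This is one reason why the outer approximation method of Kuchlbauer [7] for mixed-integer robust problems assumes generalized convexity. The application proposed there is gas transport, for which two classes of networks are discussed. In the first, treated in [8], no compressor lies on a cycle, and the pressures are affine in the controls. In the second, there is a single compressor on a cycle, and the pressure is fixed at its tail. Combining the two settings is left open in [7]. We take up the question behind this: *which networks have generalized convex pressure constraints, whatever the data are and wherever the pressure is fixed?*

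Structural results on compressor control usually keep compressors off cycles. This applies to the geometric programming approach for trees in [10] and to the reformulations of two-stage robust and booking problems in [1, 13]. Compressors on non-overlapping cycles are admitted in [16], but for solving the flow equations at given settings.

Excluded minors are a classical tool in circuit theory. Duffin [6] characterized the networks in which current directions do not depend on the resistances, and Nishi and Chua [12] gave topological criteria for the unique solvability of nonlinear circuits. Brandenberg and Stursberg [3] showed that the diamond is the obstruction to a combinatorial description of the vertices of a linear power flow polyhedron. Sets that have connected intersections with all coordinate cones, and the matroids attached to them, are studied in [2]. To our knowledge, the networks whose compressor control problem has such properties have not been determined.

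Our contribution is to determine them, in three settings.

1. For a fixed scenario, they are the networks without a diamond whose diagonal is a compressor (Theorem 4.7). For example, each block that contains compressors may be an outerplanar graph with any number of compressors on its outer face. The feasible sets need not be convex, but any two feasible points are joined by a path along which all pressures and boosts are monotone.
2. If the compressors can react to the scenario, robust feasibility on these networks has an exact single-level formulation (Theorem 5.1). Thus, in the model considered here, compressors on cycles do not rule out such a formulation.
3. If the compressors cannot react, then, up to bypass pipes, only the first class of [7] and the diamond-free part of the second class remain (Theorem 5.2). Combining them destroys even the connectedness of feasible sets.

The main step is Lemma 3.2. A diamond involves only one compressor, but its absence rules out cancellation in a family of determinants that involve all compressors at once.

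We fix some terminology before we begin.

**Definition 1.1.** *A function on a convex set is quasiconvex if its sublevel sets are convex. A point $\Delta$ of a box $X$ is critical for a locally Lipschitz function $H$ if $0\in\partial H(\Delta)+N(X,\Delta)$, where $\partial$ is the Clarke subdifferential and $N$ the normal cone.*

**Definition 1.2.** *A vector $z$ conforms to $w$ if $z_ew_e>0$ whenever $z_e\ne0$. A nonzero vector of a linear subspace is elementary if its support is inclusion-minimal among the nonzero vectors of the subspace.*

**Theorem 1.3** ([14]). *Every nonzero vector of a subspace of $\mathbb R^E$ is a sum of elementary vectors of the subspace that conform to it.*

## 2. GAS TRANSPORT AND DIAMOND-FREE NETWORKS

A *network* is a connected directed multigraph $G=(V,A)$ without loops and with $n\ge2$ nodes. Its arcs are divided into pipes $P$ and compressors $K$, and we set $k=|K|$. Paths, cycles, trees and blocks refer to the undirected graph. We use standard facts on minors and outerplanarity from [5].

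**Assumption 2.1.** *No cycle consists of compressors only.*

This assumption is in force throughout. Without it, the boosts could not be chosen independently and the flows would not be unique. We call the components of $(V,K)$, including single nodes, *stations*. A pipe with both ends in one station is a *bypass*.

A *scenario* $u=(d,\lambda)$ consists of demands $d\in\mathbb R^V$ that sum to zero and loss coefficients $\lambda\in\mathbb R^P_{>0}$. Flows $q$, (squared) pressures $\pi$ and boosts $\Delta\in\mathbb R^K$ satisfy

$$
\begin{aligned}
\textstyle\sum_{a\in\delta^{\rm in}(v)}q_a-\sum_{a\in\delta^{\rm out}(v)}q_a&=d_v && v\in V,\\
\pi_v-\pi_w&=\lambda_aq_a|q_a| && a=(v,w)\in P,\\
\pi_w-\pi_v&=\Delta_a && a=(v,w)\in K.
\end{aligned}\tag{1}
$$

As in [4], these are the optimality conditions for minimizing

$$
\tfrac13\sum_{a\in P}\lambda_a|q_a|^3-\sum_{a\in K}\Delta_aq_a \tag{2}
$$

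subject to flow conservation. Since $K$ is a forest, $q_K$ is an affine function of $q_P$, so that this problem is strictly convex and coercive. Hence, once the pressure $\pi_r$ at a root $r$ is fixed, (1) has a unique solution, and it is continuous in $(\pi_r,\Delta,u)$.

Let $E$ be the disjoint union of $V$ and $K$. We call $x=(\pi,\Delta)\in\mathbb R^E$ a *state* if it solves (1) for some $q$. The set $M=M(u)$ of states is the graph of a continuous function of $(\pi_r,\Delta)$. It is thus closed and homeomorphic to $\mathbb R^{k+1}$. Deleting bypasses does not change $M$, because their flow can be rerouted within their stations.

An *instance* on the network consists of a root $r$, a value $\pi_r$, a compact box $X\subset\mathbb R^K$, finite bounds $\underline\pi\le\bar\pi$, and a nonempty compact set $\mathcal U$ of scenarios. Intervals of a box may be single points. The instance is *nominal* if $|\mathcal U|=1$. As in [7], its constraint function is

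$$
H(\Delta)=\max_{u\in\mathcal U}\ \max_{v\in V}\ \max\{\underline\pi_v-\pi_v(\Delta;u),\ \pi_v(\Delta;u)-\bar\pi_v\}, \tag{3}
$$

and its feasible set is $\{\Delta\in X: H(\Delta)\le0\}$. We regard the empty set as connected.

**Definition 2.2.** *A diamond consists of a compressor $a=(s,t)$ and pairwise disjoint node sets $N_s\ni s$, $N_t\ni t$, $N_1$, $N_2$, each inducing a connected subgraph, such that*

- *no compressor other than $a$ has exactly one end in any one of these sets, and*
- *each of $N_1,N_2$ is joined by a pipe to $N_s$ and by a pipe to $N_t$.*

*A network without a diamond is diamond-free.*

Thus, a diamond is a minor in which a compressor is parallel to two pipelines that both have an inner node. Compressors may be contracted to obtain it, but not deleted. Let $G_a$ be the simple graph obtained by contracting all compressors except $a$. Diamonds with compressor $a$ in $G$ and in $G_a$ correspond to each other.

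**Proposition 2.3.** *A network is diamond-free if and only if, for every $a\in K$, the block of $G_a$ containing $a$ has an outerplanar drawing with $a$ on the outer face. This can be tested in polynomial time.*

*Proof.* Add a new node $z$ adjacent to the ends $s,t$ of $a$. The drawing exists exactly if the block containing $z$ is outerplanar, which gives the test. A diamond together with $\{z\}$ forms a $K_{2,3}$ minor. As $K_{2,3}$ is 2-connected, it is a minor of the block containing $z$, which is then not outerplanar.

Conversely, let there be no diamond, and let the block of $a$ have at least three nodes. Take a longest path $s=v_0,\dots,v_\omega=t$ in this block. If it misses a node of the block, then 2-connectivity gives a path through that node which meets the first path only in its ends $v_i,v_j$, with $i<j$. By maximality, $j>i+1$. The sets $\{v_0,\dots,v_i\}$ and $\{v_j,\dots,v_\omega\}$ and the interiors of the two paths from $v_i$ to $v_j$ then form a diamond.

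So the path and $a$ form a Hamiltonian cycle of the block. Two crossing chords $v_iv_j$ and $v_hv_l$, with $i<h<j<l$, would give the diamond

$$
N_s=\{v_0,\dots,v_i\},\quad N_1=\{v_{i+1},\dots,v_h\},\quad N_2=\{v_j,\dots,v_{l-1}\},\quad N_t=\{v_l,\dots,v_\omega\}.
$$

Hence all chords can be drawn inside the cycle. $\square$

**Example 2.4.** Suppose that each block containing a compressor is outerplanar with all its compressors on the outer face. Contracting outer edges preserves this, so the network is diamond-free. This covers all networks in which each compressor lies on at most one cycle. It also covers two parallel lines with non-crossing connecting pipes and compressors anywhere on the lines. Blocks without compressors are arbitrary.

## 3. SIGN PATTERNS OF PRESSURE CHANGES

We first describe differences of states by linear spaces. For $p\in\mathbb R^V$, let $b_v(p)=p_v$ for a node $v$ and $b_a(p)=p_w-p_v$ for an arc $a=(v,w)$. We write $B_J$ for the matrix with rows $b_e$, $e\in J$. The kernel of $B_K$ consists of the vectors that are constant on stations. For $c\in\mathbb R^P_{>0}$, we define

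$$
W(c)=\{B_Ep:\ z^TB_P^T\operatorname{diag}(c)B_Pp=0\ \text{ for all } z\in\ker B_K\},\qquad W=W(\mathbf 1). \tag{4}
$$

The space $W$ depends on the network only.

There are $n-k$ stations. Let $m=n-k-1$, and let $Q\in\mathbb R^{P\times m}$ be the incidence matrix of the contracted graph $G/K$ with the column of one station removed. The condition in (4) then reads $Q^T\operatorname{diag}(c)B_Pp=0$.

**Lemma 3.1.** *The projection of $W(c)$ to the coordinates $\{r\}\cup K$ is bijective, so that $\dim W(c)=k+1$. If $x,x'\in M(u)$, then $x'-x\in W(c)$ for some $c>0$.*

*Proof.* The vector $p$ is subject to $m$ equations, so the dimension is at least $k+1$. If $p_r=0$ and $B_Kp=0$, then $z=p$ in (4) gives $B_Pp=0$, and hence $p=0$. This proves the first claim.

The pipe law is strictly increasing. Therefore $q'_a-q_a=-c_ab_a(\pi'-\pi)$ for some $c_a>0$, where we take $c_a=1$ if both differences vanish. Multiplying $B_A^T(q'-q)=0$ by $z\in\ker B_K$ gives the condition in (4). $\square$

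Now fix $S\subseteq E$ with $|S|=k+1$. By the Cauchy–Binet formula,

$$
\det\begin{pmatrix}Q^T\operatorname{diag}(c)B_P\\ B_S\end{pmatrix}
=\sum_{F\subseteq P,\ |F|=m}\gamma(F)\prod_{a\in F}c_a,
\qquad
\gamma(F)=\det Q_F\cdot\det\begin{pmatrix}B_F\\ B_S\end{pmatrix}. \tag{5}
$$

The number $\gamma(F)$ does not depend on the order or the orientation of the pipes in $F$. Let $\hat G$ arise from $G$ by adding a node $o$ and, for every $v\in V$, an arc $(o,v)$, which we identify with $v$. Then $\gamma(F)\neq0$ exactly if $F\cup K$ is a spanning tree of $G$ and $F\cup S$ is a spanning tree of $\hat G$.

The next lemma says that no cancellation occurs in (5). Pairs of matrices with this property are known as Pfaffian pairs, a notion due to Webb (see [9]). The first step of the proof is the usual shortest-cycle argument from matroid intersection [15].

**Lemma 3.2.** *In a diamond-free network, for every $S$, all nonzero numbers $\gamma(F)$ have the same sign.*

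*Proof.* Assume otherwise, and choose $F,F'$ with $\gamma(F)\gamma(F')<0$ such that $\mu=|F\setminus F'|$ is minimal. Let $I=F\setminus F'$ and $J=F'\setminus F$.

*i) The exchange structure.* For $f\in J$ and $e\in I$, let $\alpha_{fe}$ be the coefficient of $Q_e$ when $Q_f$ is expanded in the rows of $Q_F$. Let $\beta_{fe}$ be the coefficient of $b_e$ when $b_f$ is expanded in the rows of $B_{F\cup S}$. For $I'\subseteq I$ and $J'\subseteq J$ of equal size,

$$
\gamma\big((F\setminus I')\cup J'\big)=\gamma(F)\,\det\alpha_{J',I'}\,\det\beta_{J',I'}. \tag{6}
$$

If $0<|I'|<\mu$, this number is zero. Otherwise its sign would be opposite to that of $\gamma(F)$ or of $\gamma(F')$, contradicting minimality.

Form a digraph on $I\cup J$ with an arc $e\to f$ if $\alpha_{fe}\ne0$ and an arc $f\to e$ if $\beta_{fe}\neq0$. Both matrices are nonsingular, so every vertex has an outgoing arc. A shortest directed cycle has no chord. On its vertex set, both submatrices thus have exactly one nonzero entry in each row and column, and (6) is nonzero. The cycle therefore covers $I\cup J$. We number it as $e_1,f_1,\dots,e_\mu,f_\mu$, with indices modulo $\mu$. The only nonzero entries are then $\alpha_{f_ie_i}$ and $\beta_{f_ie_{i+1}}$.

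*ii) Two minors.* Let $G'$ arise from $G$ by contracting $(F\cap F')\cup(S\cap K)$ and deleting the pipes outside $F\cup F'$. Its pipes are $I\cup J$, its compressors are $K'=K\setminus S$, and $I\cup K'$ is a spanning tree. Let $C_i$ be the fundamental cycle of $f_i$ for this tree. By the form of $\alpha$, the only pipes on $C_i$ are $e_i$ and $f_i$.

Let $G''$ arise from $G'$ by deleting $K'$ and merging all nodes that contain an element of $S\cap V$ into one node $o$. Since $F\cup S$ is a spanning tree of $\hat G$, the set $I$ is a spanning tree of $G''$. By the form of $\beta$, the pipe $f_i$ is parallel to $e_{i+1}$ in $G''$. Let $w_i$ be the end of $e_{i+1}$ that is farther from $o$ in the tree $I$. The nodes $w_1,\dots,w_\mu$ are distinct and different from $o$. They are thus nodes of $G'$, and in $G'$ the node $w_i$ is an end of both $f_i$ and $e_{i+1}$.

If $\mu=1$, orient $e_1$ and $f_1$ away from $w_1$. They are then parallel and equally directed both in $G'/K'$ and in $G''$. Hence $\alpha_{f_1e_1}=\beta_{f_1e_1}=1$, and (6) gives $\gamma(F')=\gamma(F)$, a contradiction. So $\mu\ge2$.

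*iii) Two of the cycles share a compressor.* Suppose that the $C_i$ are pairwise arc-disjoint. The cycle $C_i$ contains the distinct nodes $w_{i-1}$ and $w_i$, and we choose a path in $C_i$ between them. These paths concatenate to a closed trail. Its arc set lies in the binary cycle space of $G'$, which is spanned by the $C_i$. It is therefore a union of entire cycles $C_i$. But it meets $C_1$ in a nonempty proper subset. Hence two cycles $C_i\neq C_j$ share an arc $a$, which must be a compressor.

*iv) The diamond.* Let $Z$ be the station of $G'$ that contains $a$. The cycle $C_i$ consists of $e_i$, $f_i$, and one path in each of the two stations joined by $e_i$. So $e_i$ and $f_i$ join $Z$ to another station $N_1$. Likewise, $e_j$ and $f_j$ join $Z$ to a station $N_2$. We have $N_1\neq N_2$, because $I$ is a tree in $G'/K'$.

Removing $a$ from the tree of compressors on $Z$ splits $Z$ into $N_s$ and $N_t$. As $a$ lies on $C_i$, one of $e_i,f_i$ ends in $N_s$ and the other in $N_t$. The same holds for $e_j,f_j$. The preimages of the four sets in $G$ form a diamond, a contradiction. $\square$

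**Theorem 3.3.** *In a diamond-free network, the set of sign vectors of $W(c)$ does not depend on $c>0$. In particular, the difference of any two states of one scenario has the sign vector of an element of $W$.*

*Proof.* Call $S$ a *basis* if $W(c)$ projects bijectively onto $\mathbb R^S$. This holds exactly if (5) is nonzero, so by Lemma 3.2 it does not depend on $c$.

For a basis $S$ and $\ell\in S$, let $w^{S,\ell}(c)$ be the vector of $W(c)$ that is $1$ at $\ell$ and $0$ on $S\setminus\{\ell\}$. The elementary vectors of $W(c)$ are the nonzero multiples of these vectors. A coordinate $e\notin S$ of $w^{S,\ell}(c)$ is nonzero exactly if $(S\setminus\{\ell\})\cup\{e\}$ is a basis. Since $w^{S,\ell}(c)$ is continuous on the connected set $\mathbb R^P_{>0}$, its sign vector does not depend on $c$.

The first claim now follows from Theorem 1.3, and the second from Lemma 3.1. $\square$

## 4. GENERALIZED CONVEXITY FOR A FIXED SCENARIO

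**Diamond-free networks.** In Lemmas 4.1–4.3, the network is diamond-free and the scenario is fixed. We first show that all sign vectors of $W$ can be realized at every state.

**Lemma 4.1.** *Let $x\in M$.*

*i) For every $w\in W$, there are states $x''$ arbitrarily close to $x$ with $\operatorname{sign}(x''-x)=\operatorname{sign}w$.*

*ii) Every state $x'$ is joined to $x$ by a path in $M$ along which all coordinates are monotone.*

*Proof.* Let $w\in W$ be elementary, that is, a multiple of some $w^{S,\ell}(\mathbf 1)$. By Lemma 3.1, the projection $M\to\mathbb R^S$ is injective. By invariance of domain, it is a homeomorphism onto an open set. So there is a curve $\xi:[0,T)\to M$ with $\xi(t)_S=x_S+tw_S$, where we take $T\in(0,\infty]$ maximal.

For $t<t'$, the difference $\xi(t')-\xi(t)$ lies in some $W(c)$ and vanishes on $S\setminus\{\ell\}$. It is a multiple of $w^{S,\ell}(c)$ and thus has the sign vector of $w$. The curve is unbounded. Otherwise $T$ would be finite and the monotone curve would converge to a point of the closed set $M$. It could then be continued, since the projection has open image.

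For i), decompose $w$ by Theorem 1.3 and take a short step along the curve of each summand in turn.

For ii), let $x'\neq x$. By Theorems 3.3 and 1.3, some elementary $w\in W$ conforms to $x'-x$. Follow its curve until a moving coordinate first reaches its value in $x'$. This happens because the curve is unbounded. Coordinates that already agreed with $x'$ have not moved, and no coordinate has passed its target. After at most $|E|$ such steps, we arrive at $x'$. $\square$

**Lemma 4.2.** *In a nominal instance, every local minimizer of $H$ on $X$ is global. So is every critical point at which no pipe has zero flow.*

*Proof.* Let $\Delta,\Delta'\in X$ with $H(\Delta')<H(\Delta)$, and let $x,x'$ be their states. Each term of (3) that is active at $x$ depends on a single coordinate and is strictly smaller at $x'$. Hence every sufficiently small change of $x$ with the sign vector of $x'-x$ keeps $\pi_r$ fixed, keeps the boosts in $X$, and strictly decreases $H$. By Theorem 3.3 and Lemma 4.1 i), such changes exist within $M$. So $\Delta$ is not a local minimizer.

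If no pipe flow vanishes, let $c_a=1/(2\lambda_a|q_a|)$. By Lemma 3.1 and the implicit function theorem, the state is locally a $C^1$ function of $(\pi_r,\Delta)$, and $M$ has the tangent space $W(c)$ at $x$. By Theorem 3.3, this space contains a vector $w$ with the sign vector of $x'-x$. Then $w_r=0$, and $w_K$ is a feasible direction in which all active terms have negative derivative. So $\Delta$ is not critical. $\square$

The next proof uses a sign condition to obtain injectivity, in the spirit of [11].

**Lemma 4.3.** *If $\Omega\subset\mathbb R^E$ is a compact box and $M\cap\Omega\neq\emptyset$, then $M\cap\Omega$ is a retract of $\mathbb R^E$ and hence contractible.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $W$. The vectors that conform to some element of $W$ form a closed cone. If $z\ne0$ conforms to $w\in W$, then $z^Tw>0$, so that $\Pi z\neq0$. By compactness, there is an $L$ with $\|z\|\le L\|\Pi z\|$ on this cone.

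For $j\in\mathbb N$, let $\Phi_j(x)=x+j(x-\operatorname{proj}_\Omega x)$. This map acts on each coordinate separately, with slope at least $1$. By Theorem 3.3, all $x,x'\in M$ satisfy

$$
\|x-x'\|\le\|\Phi_j(x)-\Phi_j(x')\|\le L\,\|\Pi\Phi_j(x)-\Pi\Phi_j(x')\|. \tag{7}
$$

So $\Pi\Phi_j:M\to W$ is injective and has closed image. The image is also open by invariance of domain, so the map is bijective.

Define $\rho_j=(\Pi\Phi_j|_M)^{-1}\circ\Pi:\mathbb R^E\to M$. It is $L$-Lipschitz and fixes $M\cap\Omega$ pointwise. For $x^0\in M\cap\Omega$, (7) gives

$$
(1+j)\operatorname{dist}(\rho_j(z),\Omega)=\operatorname{dist}(\Phi_j(\rho_j(z)),\Omega)\le\|\Phi_j(\rho_j(z))-x^0\|\le L\|z-x^0\|.
$$

By the Arzelà–Ascoli theorem, a subsequence of $(\rho_j)$ converges locally uniformly. The limit is a retraction onto $M\cap\Omega$. $\square$

**Networks with a diamond.** To pass from a minor to the full network, we use very small and very large loss coefficients.

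**Lemma 4.4.** *Let $P_0,P_1\subseteq P$ be disjoint, let $K\cup P_0$ be a forest, and let $(V,K\cup P_0\cup P_1)$ be connected. Fix $d$, $\pi_r$ and the coefficients on $P_1$. Set $\lambda_a=\varepsilon$ on $P_0$ and $\lambda_a=1/\varepsilon$ on the remaining pipes. As $\varepsilon\downarrow0$, the pressures converge, uniformly for bounded $\Delta$, to those of the limit network in which $P_0$ has zero loss and the remaining pipes are deleted.*

*Proof.* Compare (2) with its value at a fixed flow on $K\cup P_0\cup P_1$. The flows on the forest $K\cup P_0$ are affine functions of the other flows. For $\varepsilon\le1$ and bounded $\Delta$, we obtain

$$
\sum_{a\in P\setminus P_0}\lambda_a|q_a|^3\le C\Big(1+\sum_{a\in P\setminus P_0}|q_a|\Big)
$$

with a constant $C$. So all flows are bounded, and those on the pipes to be deleted are $O(\varepsilon^{1/3})$. The pressures are bounded by connectedness.

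Along any sequence with $\varepsilon\to0$ and convergent $\Delta$, every cluster point solves the equations of the limit network. Their solution is unique and continuous in $\Delta$, as we may regard $P_0$ as compressors with boost zero. This proves uniform convergence. $\square$

Consider two pipes in series with total pressure loss $\tau$. If their coefficients are $3$ and $1$ and there is no demand between them, the first pipe loses $3\tau/4$. If both coefficients are $1$ and there is a demand of $2$ between them, the first pipe loses

$$
\varphi(\tau)=(q+1)|q+1|,\qquad\text{where}\quad (q+1)|q+1|+(q-1)|q-1|=\tau. \tag{8}
$$

The difference $g(\tau)=\varphi(\tau)-3\tau/4$ equals

$$
\tfrac12q^2-2q+\tfrac12\ \ (q\le-1),\qquad
\tfrac34+(q-\tfrac12)^2\ \ (|q|\le1),\qquad
\tfrac32-\tfrac12(q-2)^2\ \ (q\ge1).
$$

The values $q=\frac12,2,4$ correspond to $\tau=2,10,34$. Hence

$$
g\ge\tfrac34\ \text{ on }(-\infty,10],\qquad g(2)=\tfrac34,\qquad g(10)=\tfrac32,\qquad g(34)=-\tfrac12. \tag{9}
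$$

**Lemma 4.5.** *Fix $r,\pi_r,X,\mathcal U$, a node $v\neq r$, numbers $\kappa>0$ and $\theta$, and let*

$$
h(\Delta)=\kappa\max_{u\in\mathcal U}|\pi_v(\Delta;u)-\pi_r-\theta|.
$$

*Suppose that there are a linear form $\tau$ and a function $h_0$ with $|h-h_0|<\frac18$ and $h_0\ge|g\circ\tau|$ on $X$. Suppose further that $h_0=|g\circ\tau|$ at two points $\Delta^1,\Delta^2\in X$ with $\tau(\Delta^1)=2$ and $\tau(\Delta^2)=34$. Then some pressure bounds give a disconnected feasible set. Other bounds give a feasible instance in which $H$ has an infeasible local minimizer.*

*Proof.* By (9), we have $h>\frac58$ where $\tau\le10$, and $h>\frac{11}8$ where $\tau=10$. Further, $h(\Delta^1)<\frac78$ and $h(\Delta^2)<\frac58$. So $\{h\le1\}$ is disconnected. A minimizer of $h$ on $X\cap\{\tau\le10\}$ satisfies $\tau<10$ and is thus a local minimizer on $X$, with value above $\frac58$.

Choose the bounds $\pi_r+\theta\pm\eta/\kappa$ at $v$ and sufficiently wide bounds elsewhere. Then $H=(h-\eta)/\kappa$ on $X$, and the claims follow with $\eta=1$ and $\eta=\frac58$. $\square$

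**Lemma 4.6.** *If the network has a diamond, then both conclusions of Lemma 4.5 occur for nominal instances with $X\subset\mathbb R^K_{\ge0}$.*

*Proof.* Add each component of the rest of the graph to an adjacent set of the diamond, so that the four sets partition $V$. In each set, choose a spanning tree that contains its compressors, and let $P_0$ be the pipes of these trees. Let $P_1$ consist of four pipes as in Definition 2.2. Give the pipe between $N_t$ and $N_2$ the coefficient $3$ and the other three the coefficient $1$. Put a demand of $2$ at a node of $N_1$ and of $-2$ at $s$. Let $\Delta_a\in[0,34]$, and fix all other boosts at zero.

In the limit network, the pressure is $\pi_t-\varphi(\Delta_a)$ on $N_1$ and $\pi_t-3\Delta_a/4$ on $N_2$. For $r\in N_1$ and $v\in N_2$, we get $\pi_v-\pi_r=g(\Delta_a)$. By Lemma 4.4, for small $\varepsilon$, Lemma 4.5 applies with $\kappa=1$, $\theta=0$, $\tau=\Delta_a$ and $h_0=|g\circ\tau|$. $\square$

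Adding a constant to $\pi_r$ and to all bounds makes all pressures and bounds in these instances positive. We can now state the characterization.

**Theorem 4.7.** *For a network, the following are equivalent.*

*(a) It is diamond-free.*

*(b) In every scenario, any two states are joined by a path of states along which all pressures and boosts are monotone.*

*(c) The feasible set of every nominal instance is empty or contractible.*

*(d) The feasible set of every nominal instance is connected.*

*(e) In every nominal instance, every local minimizer of $H$ on $X$ is global.*

*Proof.* A nonempty feasible set is homeomorphic to $M\cap\Omega$, where the box $\Omega$ encodes $X$, the pressure bounds and the value of $\pi_r$. So (a) implies (b), (c) and (e) by Lemmas 4.1–4.3. A monotone path between two points of a box stays in the box, so (b) implies (d). Clearly, (c) implies (d). By Lemma 4.6, each of (d) and (e) implies (a). $\square$

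**Remark 4.8.** The choice of the root in [7] is a restriction: by Lemma 4.6, a single compressor can give a disconnected feasible set for another root.

Also, strict monotonicity of the pressures does not yield $f^\circ$-pseudoconvexity at zero flows. Close the two pipes in (8) to a cycle by a compressor, and take its tail as the root. The pressure at the middle node is $\pi_r+(q-1)|q-1|$. It is strictly increasing in the boost, but its derivative vanishes at the boost $4$. Thus, the condition on the flows in Lemma 4.2 cannot be dropped.

**Remark 4.9.** Statement (e) concerns the violation $H$ and does not extend to linear costs. In the cycle of Remark 4.8, with compressor $a$, let the middle node be the root. Attach a second compressor $b$ that leads from the head of $a$ to a new node $v$. On $X=[0,34]\times[0,30]$, require $\pi_v-\pi_r=\varphi(\Delta_a)+\Delta_b\ge30$. This feasible set is not convex, since $\varphi$ is strictly convex on $[0,4]$. The least cost $\frac34\Delta_a+\Delta_b$ for given $\Delta_a$ is $30-g(\Delta_a)$, which has a non-global local minimizer at $\Delta_a=0$.

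## 5. ROBUST GAS TRANSPORT

**Adjustable compressors.** Suppose first that the state may be chosen after the scenario is known. Let $\Omega=\prod_{e\in E}[\underline x_e,\bar x_e]$ collect the bounds on pressures and boosts. The root pressure may be fixed or range over an interval. We measure violation by

$$
\nu(x)=\max_{e\in E}\max\{\underline x_e-x_e,\ x_e-\bar x_e,\ 0\}.
$$

For $y\in\mathbb R^E\setminus\{0\}$, let $\nu_y(x)$ be the least of the numbers $x_e-\bar x_e$ with $y_e>0$ and $\underline x_e-x_e$ with $y_e<0$. By (4),

$$
W^\perp=\{y:\ B_E^Ty=B_P^TB_Pz\ \text{ for some } z \text{ with } B_Kz=0\}.
$$

This linear system contains no physical data.

**Theorem 5.1.** *In a diamond-free network, every scenario $u$ satisfies*

$$
\min_{x\in M(u)}\nu(x)=\max\big\{[\nu_y(x)]^+:\ x\in M(u),\ y\in W^\perp\setminus\{0\}\big\}. \tag{10}
$$

*Consequently, $M(u)\cap\Omega=\emptyset$ for some $u\in\mathcal U$ if and only if the system*

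$$
u\in\mathcal U,\qquad x\in M(u),\qquad y\in W^\perp\setminus\{0\},\qquad \nu_y(x)>0 \tag{11}
$$

*has a solution.*

*Proof.* Let $x,x'\in M(u)$ and $y\in W^\perp\setminus\{0\}$. By Theorem 3.3, some $w\in W$ has the sign vector of $x'-x$. Since $y^Tw=0$, there is an $e$ with $y_e\ne0$ and $y_e(x'_e-x_e)\ge0$. At this coordinate, $x'$ violates the bound selected by $y_e$ at least as much as $x$ does. So $\nu(x')\ge[\nu_y(x)]^+$.

As $\nu$ is coercive and $M(u)$ is closed, there is a minimizer $x^*$. If $\nu(x^*)=0$, we are done, because $W^\perp$ has dimension $n-1\geq1$. Otherwise, let $D$ be the set of coordinates at which $\nu(x^*)$ is attained. For $e\in D$, set $\sigma_e=1$ if the upper bound is violated and $\sigma_e=-1$ if the lower bound is violated.

By Lemma 4.1 i) and minimality, no $w\in W$ satisfies $\sigma_ew_e<0$ for all $e\in D$. Gordan's theorem of the alternative gives a nonzero $y\in W^\perp$ with support in $D$ and $\sigma_ey_e\ge0$ on $D$. For this vector, $\nu_y(x^*)=\nu(x^*)$. This proves (10), and the second claim follows. $\square$

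The system (11) consists of $u\in\mathcal U$, one copy of the flow equations, linear equations for $y$, and disjunctions on the signs of $y$. It replaces the max-min problem over scenarios and controls by a single-level problem. Moreover, every state $x$ and every nonzero $y\in W^\perp$ give a lower bound in (10), also where flows vanish.

**Non-adjustable compressors.** We return to the setting of [7], in which one control must serve all scenarios. Two scenarios can now take the roles of the two pipelines of a diamond.

**Theorem 5.2.** *For a network, the following are equivalent.*

*(a) Either no compressor lies on a cycle once all bypasses are deleted, or $k=1$ and the network is diamond-free.*

*(b) In every instance, $H$ is quasiconvex on $X$.*

*(c) In every instance, every local minimizer of $H$ on $X$ is global.*

*(d) The feasible set is connected in every instance with $|\mathcal U|\le2$ and $X\subset\mathbb R^K_{\geq0}$.*

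*Proof.* i) Let (a) hold. In the first case, we delete the bypasses, so that every compressor is a bridge. Changing its boost then only shifts the pressures on the side not containing the root. So $\pi(\cdot\,;u)$ is affine and $H$ is convex.

In the second case, the vectors of $W$ with $w_r=0$ form a line. By Theorem 3.3, every function $\pi_v(\cdot\,;u)$ is therefore constant or strictly monotone. Let $\Delta''$ lie strictly between $\Delta$ and $\Delta'$, and consider a term of (3) that is active at $\Delta''$. If it is strictly monotone, then $H(\Delta'')<\max\{H(\Delta),H(\Delta')\}$. If it is constant, then $H(\Delta'')\le\min\{H(\Delta),H(\Delta')\}$.

In both cases, (b) and (c) follow. Clearly, (b) implies (d).

ii) Let (a) fail. We show that (c) and (d) fail. By Lemma 4.6, we may assume that the network is diamond-free. Then $k\ge2$, and some compressor lies on a cycle without bypasses.

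Choose a spanning tree $T\supseteq K$. It contains no bypass. Fundamental cycles span the cycle space, so some pipe $e\notin T$ that is not a bypass has a fundamental cycle $C$ containing a compressor. Since $e$ is not a bypass, $C$ contains a second pipe $e'\in T$. We apply Lemma 4.4 with $P_1=\{e,e'\}$ and $P_0=(T\cap P)\setminus\{e'\}$.

We choose an orientation of $C$ and a path $R\subseteq T$ through $e'$ as follows.

- *Case A: $C$ contains exactly one compressor $a$.* Orient $C$ along $a$. Take a compressor $b\notin C$ and a path $R\subseteq T$ containing $e'$ and $b$.
- *Case B: $C$ contains at least two compressors.* Let $R$ be a shortest subpath of $C\setminus\{e\}$ containing $e'$ and a compressor. It contains exactly one compressor $a$. Take another compressor $b\in C$, and orient $C$ along $b$.

Orient $e$ and $e'$ along $C$. Name the ends $r,v$ of $R$ so that $R$ traverses $e'$ forwards from $r$ to $v$. Let $\tau(\Delta)$ and $\sigma(\Delta)$ be the signed sums of the boosts along $C$ and $R$. In the limit network, the losses on $e'$ and $e$ add up to $\tau$, and $\pi_v-\pi_r$ equals $\sigma$ minus the loss on $e'$.

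We use two scenarios. In the first, $\lambda_{e'}=\lambda_e=1$, with a demand of $2$ at the head of $e'$ and of $-2$ at its tail. In the second, $\lambda_{e'}=3$, $\lambda_e=1$ and $d=0$. The loss on $e'$ is $\varphi(\tau)$ and $3\tau/4$, respectively. For any $\theta$, the function $h$ of Lemma 4.5 with $\kappa=2$ thus converges, uniformly on bounded sets, to

$$
h_0=2\max\{|\sigma-\theta-\varphi(\tau)|,\ |\sigma-\theta-3\tau/4|\}\ \ge\ |g(\tau)|.
$$

Equality holds where $\sigma=\theta+\psi(\tau)$, with $\psi(\tau)=\frac12(\varphi(\tau)+3\tau/4)$. We note that $\psi(2)=\frac{15}8$ and $\psi(34)=\frac{101}4$.

It remains to find $\theta$ and nonnegative points $\Delta^1,\Delta^2$ that satisfy this equation with $\tau=2$ and $\tau=34$. We set all boosts other than $\Delta_a,\Delta_b$ to zero.

- In Case A, take $\Delta_a=\tau$. The boost $\Delta_b$ has coefficient $\pm1$ in $\sigma$. We can therefore choose its two values nonnegative and such that $\sigma-\psi(\tau)$ has the same value $\theta$ at both points.
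- In Case B with $a$ directed along $C$, take $\Delta_a=\psi(\tau)$, $\Delta_b=\tau-\Delta_a$ and $\theta=0$.
- In Case B with $a$ directed against $C$, take $\Delta_a=26-\psi(\tau)$, $\Delta_b=\tau+\Delta_a$ and $\theta=-26$.

Let $X$ be the smallest box containing the two points. For small $\varepsilon$, Lemma 4.5 applies, so (c) and (d) fail. $\square$

In particular, consider a cactus network with at least two compressors, one of which lies on a cycle without bypasses. By Theorem 4.7, the feasible set of each single scenario is empty or contractible. By Theorem 5.2, the intersection of two such sets can be disconnected.

## 6. CONCLUSION

We characterized the networks whose pressure constraints are generalized convex for all roots and all data, in the stationary model with linear compressors and without flow bounds. For a fixed scenario, the only obstruction is a diamond whose diagonal is a compressor. Without it, local minimization of the violation decides feasibility, and adjustable robust feasibility has a single-level formulation. For non-adjustable controls, the two settings discussed in [7] cannot be combined without losing quasiconvexity for some instances.

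Several questions remain. Our results give no running time for solving the feasibility problem, and it would be interesting to know whether diamond-free networks admit a polynomial-time method. We have not characterized the larger classes that may arise if the root is prescribed together with the network or if the uncertainty set is required to be a box. Flow bounds and multiplicative compressor models would also require a separate analysis.
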